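# Patient Frugal Bribery in Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

A frugal briber, as defined by Dey, Misra and Narahari, may change only the ballots of voters who prefer the resulting winner to the current one. Each such bribe changes the winner, and so changes who can be bribed next. We ask what the briber gains by bribing repeatedly.

For weighted veto elections, deciding whether she can elect a given candidate is NP-complete with three candidates and PSPACE-complete with any fixed number $m\ge4$ of candidates. In the latter case, a shortest successful campaign can have exponentially many rounds. If some voters may be incorruptible, both results for $m\ge 4$ extend to every scoring vector with $\alpha_3>\alpha_m$, including Borda. With three candidates, no scoring rule ever requires more than five rounds.

For unweighted elections with an odd number of voters, every Condorcet consistent rule obeys an all-or-nothing law. Either no frugal bribe exists, or each Pareto optimal candidate can be elected within five rounds.

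## 1 Introduction

In an election, voters rank candidates and a voting rule selects a winner. The bribery problem [9] asks whether an outside agent can elect her favorite candidate $p$ by paying voters to change their ballots. Dey, Misra and Narahari [7] introduced a *frugal* briber. She approaches only the *vulnerable* voters, namely those who prefer $p$ to the current winner and therefore gain from following her advice.

### 1.1 Motivation

Unlike a price, vulnerability depends on who is winning. A briber who cannot elect $p$ directly may first elect somebody else, with the help of that candidate's supporters, and then try again.

For example, consider the Copeland rule with three voters whose preferences are
$$a\succ b\succ c\succ p,\qquad b\succ c\succ a\succ p,\qquad p\succ c\succ a\succ b,$$
and let $a$ win by tie-breaking. Only the third voter prefers $p$ to $a$, and she cannot elect $p$ alone. However, the last two voters both prefer $c$ to $a$. The briber asks them to vote $p\succ c\succ\cdots$ and $c\succ p\succ\cdots$ respectively, which makes $c$ the Condorcet winner. Now the third voter elects $p$ by ranking it first. The Condorcet loser has won, although every change of ballot benefited its voter when it was made.

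We call a briber who works in rounds *patient*. How many rounds may she need, and how hard is it to tell whether she can succeed?

### 1.2 Contributions

**Our Results for Unweighted Elections**

- Suppose the rule is Condorcet consistent and the number of voters is odd. If any frugal bribe exists, then every Pareto optimal candidate can be elected within five rounds [Theorem 1].

**Our Results for Weighted Elections**

- With three candidates and any scoring rule, a briber who can succeed can do so in five rounds. The problem is thus in NP, and it is NP-complete for veto [Theorem 2].
- With prices in $\{0,\infty\}$, the problem is PSPACE-complete for every fixed scoring vector with $m\ge4$ and $\alpha_3>\alpha_m$ [Theorem 3]. This covers Borda and $k$-approval for $3\le k<m$.
- Our main result is that for veto the problem is PSPACE-complete for every fixed $m\ge4$, with no prices at all [Theorem 4].
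- In the last two settings, $2^{\Omega(n)}$ rounds can be necessary with $n$ voters [Corollary 1].

| Weighted scoring rule | One round | Many rounds, no prices | Many rounds, prices |
|---|---|---|---|
| $m=3$, any rule | in NP | in NP | in NP |
| $m=3$, veto | NP-complete [7] | NP-complete | NP-complete |
| $m\ge4$, veto | in NP | PSPACE-complete | PSPACE-complete |
| $m\ge4$, others with $\alpha_3>\alpha_m$ | in NP | ? | PSPACE-complete |
| $m\ge4$, $\alpha_3=\alpha_m$ | in NP | ? | ? |

*Table 1: The last two columns contain our results. A question mark denotes an open case.*

### 1.3 Related Work

The closest work is [7], where weighted frugal bribery is shown to be NP-complete with three candidates for every scoring rule except plurality. That model, like the persuasion model of Hazon et al. [11], has a single round.

In game theoretic terms, our campaigns are coalitional improvement paths. Kukushkin [14] and Gourvès et al. [10] study whether such paths converge. Iterative voting [16] usually lets one voter move at a time. In that setting and under plurality, Rabinovich et al. [18] show that recognizing reachable equilibria is NP-complete, and Mousseau et al. [17] study possible and necessary winners. Theorem 1 resembles McKelvey's chaos theorem for spatial majority voting [15], but it can apply even when a Condorcet winner exists.

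Hemaspaandra et al. [12] prove PSPACE-completeness of online manipulation for specially constructed rules. For weighted veto with four or more candidates, their problem is $\mathrm{P^{NP}}$-complete. Their model has adversarial future voters. Ours has no adversary, yet reaches PSPACE with veto and four candidates.

Our reduction is related in spirit to the $\Pi_2^p$-complete pulley problem of Eggermont and Woeginger [8], in which two sets of weights must stay nearly balanced, and to subset sum reconfiguration [4]. Lemma 2 adapts the idea of evaluating formulas by reachability in planar grids [1, 2] to walks on a line with a limited number of steps.

**Organization.** Section 2 defines the model. Sections 3 and 4 treat unweighted and weighted elections, and Section 5 lists open problems.

## 2 Preliminaries

There are $m$ candidates and $n$ voters. Voter $i$ has a fixed *preference* $\succ_i$ and casts a *ballot*. Both are linear orders of the candidates. A *profile* lists the ballots, and in the *truthful* profile they equal the preferences. A voting rule $r$ maps each profile to one winner. In weighted elections, voters have positive integer weights written in binary.

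Let $V(x,y)=\{i:x\succ_i y\}$. A candidate $p$ is *Pareto optimal* if $V(p,x)\neq\emptyset$ for every $x\ne p$. A *Condorcet winner* of a profile is a candidate that is ranked above each rival on a strict majority of the ballots. A rule is *Condorcet consistent* if it elects such a candidate whenever there is one.

A *scoring rule* is given by integers $\alpha_1\ge\dots\ge\alpha_m=0$ with $\alpha_1>0$. A ballot gives $\alpha_s$ points, multiplied by its weight, to the candidate in position $s$. The highest total score $\mathrm{sc}(\cdot)$ wins, and ties are broken by a fixed order. Borda has $\alpha_s=m-s$. Veto has $\alpha=(1,\dots,1,0)$, and a ballot *vetoes* its last candidate.

### 2.1 Problem Definition

**Definition 1 (Campaign).** A *round* changes a profile $P$ to a profile $P'$ with a different winner, such that every voter whose ballot changes belongs to $V(r(P'),r(P))$. A *campaign* is a sequence of zero or more consecutive rounds that starts at the truthful profile. It *elects* the winner of its last profile.

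Thus voters are myopic, and they judge each round by their true preferences.

> **$r$-Patient-frugal-bribery**
> **Input:** The candidates, the preferences (and weights, if any), and a candidate $p$.
> **Question:** Does some campaign elect $p$?

> **$r$-Patient-frugal-\$bribery**
> **Input:** As above, with a price in $\mathbb N\cup\{\infty\}$ for each voter and a finite budget.
> **Question:** Does some campaign elect $p$ such that the total price of the voters who ever change their ballots is within the budget?

Allowing at most one round gives the two problems of [7]. The first problem is the special case of the second in which all prices are zero.

**Proposition 1.** *Both problems are in PSPACE for every rule computable in polynomial time.*

*Proof.* Guess the rounds one at a time, storing only the current profile and the set of voters paid so far. Then apply Savitch's theorem, NPSPACE = PSPACE [19]. ∎

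## 3 Results for Unweighted Elections

We first note that few candidates cause no difficulty in the absence of weights.

**Observation 1.** *For fixed $m$, unweighted Patient-frugal-bribery is in P for every anonymous rule computable in polynomial time.*

*Proof.* Record how many voters have each pair (preference, ballot). This gives at most $(n+1)^{(m!)^2}$ states. A round leads from one state to another exactly when the winners differ and the counts agree for every preference that does not favor the new winner over the old one. Search this graph. ∎

For the rest of this section, $m$ is arbitrary, $n$ is odd, and $r$ is Condorcet consistent. Say that $x$ *beats* $y$ if $|V(x,y)|\ge h$, where $h=(n+1)/2$. The next lemma lets a majority make a chosen voter pivotal.

**Lemma 1.** *Suppose that $y$ is the current winner, $x$ beats $y$, and $q\succ_i x$. Suppose also that $i\in V(x,y)$, or that the current ballot of $i$ ranks $x$ above $q$. Then one round elects $x$ and a second elects $q$. In the second round, any subset of $V(q,x)$ containing $i$ may be chosen to switch to ballots $q\succ x\succ\cdots$.*

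*Proof.* Let $k\le h-1$ be the number of voters outside $V(x,y)$ whose ballots rank $x$ above $q$. Choose $h-k$ members of $V(x,y)$, including $i$ if she is a member. They vote $x\succ q\succ\cdots$, and the other members vote $q\succ x\succ\cdots$.

A majority now ranks $x$ and $q$ in the top two positions. Exactly $h$ ballots, including that of $i$, rank $x$ above $q$. Hence $x$ is the Condorcet winner. After the switch, the same majority still has $x$ and $q$ on top, but fewer than $h$ ballots rank $x$ above $q$. Hence $q$ is the Condorcet winner. ∎

**Theorem 1.** *Consider an unweighted election with an odd number of voters under a Condorcet consistent rule. If some round is possible from the truthful profile, then every Pareto optimal candidate can be elected in at most five rounds.*

*Proof.* Let $w$ be the truthful winner and let $p\ne w$ be Pareto optimal. We stop early if $p$ wins along the way.

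*Case 1: $w$ beats every other candidate.* Choose $j$ with $p\succ_j w$. Let round 1 be any possible round, and let $b$ be its winner. The majority $V(w,b)$ still votes truthfully. Its members do not all rank $w$ first, since $w$ would then still win. So there are $i\in V(w,b)$ and $c$ with $c\succ_i w$.

By Lemma 1, rounds 2 and 3 elect $w$ and $c$. If $j\in V(c,w)$, let $j$ switch to $c\succ w\succ\cdots$ in round 3. Now either $j\in V(w,c)$, or her ballot ranks $w$ above $p$. By Lemma 1, rounds 4 and 5 elect $w$ and $p$.

*Case 2: otherwise.* By Condorcet consistency, the truthful profile has no Condorcet winner. The top strong component of the majority tournament therefore has at least three vertices, and it contains a candidate $a$ that beats $w$. By strong connectivity, some out-neighbor of $a$ beats some in-neighbor of $a$. Thus there are $b,c$ such that $b$ beats $a$, $c$ beats $b$, and $a$ beats $c$.

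In rounds 1 to 3, the majorities $V(a,w)$, $V(b,a)$ and $V(c,b)$ elect $a$, $b$ and $c$, each time ranking the new winner first and $p$ last. Choose $j$ with $p\succ_j a$. Her preference is acyclic, so she belongs to $V(b,a)$, $V(c,b)$ or $V(a,c)$. Hence either her ballot ranks $p$ last or $j\in V(a,c)$. By Lemma 1, rounds 4 and 5 elect $a$ and $p$. ∎

## 4 Results for Weighted Elections

We begin with three candidates, where campaigns can always be made short.

**Theorem 2.** *For every scoring rule with three candidates, every Yes instance of weighted Patient-frugal-\$bribery has a successful campaign of at most five rounds. Hence both of our problems are in NP in this setting. For veto, both are NP-complete.*

*Proof.* Let the candidates be $a,b,p$. Take a shortest successful campaign $P_0,\dots,P_{T+1}$ and suppose that $T\ge5$. The winners $c_0,\dots,c_T$ alternate between $a$ and $b$. Write $\bar c_t$ for the one of these that is not $c_t$.

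Let $Y_t$ be the ballots of $V(c_t,\bar c_t)$ in $P_t$. Then $P_t=(Y_{t-1},Y_t)$ for $1\le t\le T$. Let $Y_t(c)$ be the score that $c$ receives from $Y_t$. We implement tie-breaking by distinct bonuses in $[0,1)$, counted in the contribution of $V(a,b)$. Put
$$e_t=Y_t(c_t)-Y_t(\bar c_t),\qquad v_t=Y_t(\bar c_t)-Y_t(p).$$
For $s$ and $t$ of opposite parity, $c_t$ wins in $(Y_s,Y_t)$ if and only if $e_t>e_s$ and $e_t+v_t+v_s>0$. In particular, $e_0<\dots<e_T$ and $e_t+v_t+v_{t-1}>0$ for $1\le t\le T$.

- If $v_3\ge v_1$, then $e_3+v_3+v_0>e_1+v_1+v_0>0$. So $P_0,(Y_0,Y_3),P_4,\dots$ is a shorter campaign.
- If $v_3<v_1$, then $e_4+v_4+v_1>e_4+v_4+v_3>0$. So $P_0,P_1,(Y_1,Y_4),P_5,\dots$ is a shorter campaign.

Neither shortcut involves a new voter, so we have a contradiction.

For hardness we use the veto construction of Conitzer et al. [6]. Take a Partition instance $w_1,\dots,w_k$ with sum $2K$. Create voters $p\succ a\succ b$ of weights $2w_1,\dots,2w_k$, and one voter $a\succ b\succ p$ of weight $2K-1$. Then $a$ wins, and nobody prefers $b$ to $a$, so the first round must elect $p$. This is possible exactly when the first $k$ voters can put veto weight $2K$ on each of $a$ and $b$. ∎

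We now turn to four or more candidates. We reduce from the following problem, which is PSPACE-complete [20].

> **QBF**
> **Input:** A fully quantified Boolean formula $\Phi$ in prenex form, with $\nu$ variables.
> **Question:** Is $\Phi$ true?

The plan is as follows. The winner alternates between $a$ and $b$, so the two sides $V(a,b)$ and $V(b,a)$ move in turn. The ballots of each side encode an integer in a set $X$. Two further candidates keep these integers close to each other, so a campaign traces a walk in $X$. Each side must also outbid the other in every round, which limits the length of the walk.

Fix an integer $D$ and a set $X\subseteq\mathbb N$ containing $0$. A *walk* is a sequence $0=x_0,x_1,\dots,x_t$ in $X$ with $|x_s-x_{s-1}|\le D+1$ for all $s$. A step is *long* if equality holds.

**Lemma 2.** *Given $\Phi$ and an integer $T\ge2^{\nu+1}$ in binary, one can compute in polynomial time a positive integer $D$ and a Boolean circuit recognizing a set $X\ni0$ with the following properties.*

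*(a) If $\Phi$ is true, some walk of $T$ steps has $x_T=x_{T-1}+D+1$ and no other long step.*

*(b) If a walk of at most $T$ steps has a long step, then it is step $T$, and $\Phi$ is true.*

*Proof.* Let an integer interval $I$ act by sending $g$ to the least integer $g'\ge g$ outside $I$. Consider a formula $F$ obtained from $\Phi$ by fixing its outermost variables, with $i$ quantifiers remaining. We construct a list $L(F)$ of $2^{i+1}-1$ possibly empty intervals contained in $[0,e_i]$. The number $e_i$ depends only on the remaining quantifiers. Applying the list in order to $0$ will give $e_i$ if $F$ is true, and $e_i+1$ otherwise.

For $i=0$, let $e_0=0$. The list is $(\emptyset)$ if $F$ is true and $(\{0\})$ if it is false. For $i>0$, let $F_0,F_1$ be the two instantiations of the outermost variable, and write $e=e_{i-1}$.

- For a universal quantifier, set $e_i=2e$ and concatenate
$$L(F_0),\qquad [e+1,2e],\qquad L(F_1)+e.$$
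If $F_0$ is false, the value after the middle interval is $2e+1$, and it stays there. If $F_0$ is true, the value $e$ enters the last list. It ends at $2e$ if $F_1$ is true and at $2e+1$ otherwise.
- For an existential quantifier, set $e_i=2e+1$ and concatenate
$$L(F_0),\qquad L(F_1)+e+1,\qquad [e,2e].$$
If $F_0$ is true, the value $e$ passes the second list unchanged and then becomes $2e+1$. If $F_0$ is false, the second list gives $2e+1$ if $F_1$ is true and $2e+2$ otherwise. The last interval fixes both values.

Now write $e=e_\nu<2^\nu$, and pad $L(\Phi)$ at the end with empty intervals to get $I_1,\dots,I_{T-1}$. Given $t$, we can compute $I_t$ in polynomial time by following one branch of the recursion.

Applying the intervals to $0$ yields the pointwise least sequence $0\le g_1\le\dots\le g_{T-1}$ with $g_t\notin I_t$ for all $t$. So such a sequence with $g_{T-1}\le e$ exists if and only if $\Phi$ is true, and in that case the least one ends at $e$. Define
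$$D=2e+2,\qquad \gamma=TD-2e+1,$$
$$X=\{0,\gamma\}\cup\{tD-2g:\ 1\le t<T,\ 0\le g\le e,\ g\notin I_t\}.$$
A number has at most one representation $tD-2g$ with $0\le g\le e$. Hence membership in $X$ is decidable in polynomial time, which gives the circuit.

For (a), use the least sequence, with $x_t=tD-2g_t$ for $1\le t<T$ and $x_T=\gamma$.

For (b), note that a long step has odd length, so it involves $\gamma$, the only odd element of $X$. Let $t\le T$ be the first time at which $x_t=\gamma$. All earlier steps have length at most $D$, so
$$(t-1)D\ge x_{t-1}\ge\gamma-D-1=(T-1)D-2e.$$
Since $2e<D$, this forces $t=T$. The numbers $g_s=(sD-x_s)/2$ for $1\le s<T$ are then nondecreasing and lie in $[0,e]$. By uniqueness of the representation, $g_s\notin I_s$. Thus $\Phi$ is true. ∎

The next lemma is the standard digit encoding of equations as a subset sum [13].

**Lemma 3.** *Let a circuit with $\ell$ inputs recognize a set $X\ni0$. In polynomial time one can compute positive integers $u_1,\dots,u_M,K$, with $M$ linear in the size of the circuit, such that*
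$$X=\{\mathrm{val}(S):S\subseteq\{1,\dots,M\},\ u(S)=K\}.$$
*Here $u(S)=\sum_{i\in S}u_i$ and $\mathrm{val}(S)=\sum_{i\in S,\,i\le\ell}2^{i-1}$. One can also compute a set $S_0$ with $u(S_0)=K$ and $\mathrm{val}(S_0)=0$.*

*Proof.* We may assume that all gates are binary NAND gates and that every input feeds a gate. For bits, $g=\mathrm{NAND}(g',g'')$ holds exactly when $g'+g''+2g+s=3$ for some bit $s$. Take this equation for each gate, with a fresh variable $s$, together with an equation setting the output to $1$. Number the variables with the inputs first.

Multiply the equations by distinct powers of $6$ and add them. Let $u_i$ be the resulting coefficients and $K$ the right-hand side. No carries can occur, so the 0–1 solutions are unchanged. Evaluating the circuit at $0$ gives $S_0$. ∎

**The election.** Fix a scoring vector with $m\ge4$ and $\alpha_3>0$. Choose $j\ge3$ with $\delta=\alpha_j-\alpha_{j+1}\ge1$. The candidates are $a,b,z,p$ and $m-4$ dummies, where $a$ is first in the tie-breaking order. The *sides* are $A=V(a,b)$ and $B=V(b,a)$.

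An *$A$-order* starts with $a\succ b$, has $z$ and $p$ in positions $j,j+1$ in either order, and has the dummies in the other positions in a fixed order. A *$B$-order* is obtained by exchanging $a$ and $b$. There are four kinds of voters.

*1. Clock voters.* Let $k=\nu+1$ and $\rho=2\alpha_1+1$. For each $0\le i<k$ there are two voters of weight $\rho^i$, one with an $A$-order and one with a $B$-order. The *lead* of $A$ is the score its clock voters give $a$ minus the score they give $b$. The lead of $B$ is defined symmetrically.

The possible leads are the sums $\sum_i\rho^i\theta_i$ with $\theta_i\in\Delta=\{\alpha_s-\alpha_t:s\ne t\}$. By the choice of $\rho$, these sums are distinct and lexicographically ordered. Let $\lambda_0$ be the truthful lead and let $\lambda_1<\dots<\lambda_N$ be all the larger ones. If $\eta$ elements of $\Delta$ exceed $\alpha_1-\alpha_2$, then $\eta\ge1$ because $\alpha_2>0$, and
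$$N=\eta\,(1+|\Delta|+\dots+|\Delta|^{k-1})\ge2^k-1.$$
Apply Lemma 2 with $T=2N$, and then Lemma 3. Let $C$ be $\alpha_1$ times the total weight of the clock voters, and put
$$\omega=2C+2,\qquad\Lambda=3\alpha_1\omega.$$

*2. The trigger.* This voter has weight $\omega$ and preference $p\succ a\succ b\succ\dots\succ z$. She belongs to $A$.

*3. Item voters.* For each $i\le M$ there are two voters of weight $Qu_i+\Lambda\,\mathrm{val}(\{i\})$, where $Q$ is a large integer chosen below. One has the $A$-order in which $p\succ z$ if and only if $i\in S_0$. The other has the $B$-order in which $z\succ p$ if and only if $i\in S_0$.

*4. Anchors.* These voters are specified in Theorems 3 and 4. They ensure that the truthful scores from all voters other than the clock voters are, up to a common additive constant,
$$0\ \text{ for }a\text{ and }b,\qquad -\delta\Lambda(D+1)+\omega/2\ \text{ for }p,\qquad -\delta\Lambda(D+1)\ \text{ for all others.}\tag{1}$$

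All voters other than the anchors have price zero. Call a profile *regular* if the following conditions hold.

- Each anchor gives every candidate the same points as in her truthful ballot. Each item voter does so for every candidate other than $z$ and $p$.
- We have $u(S_A)=u(S_B)=K$. Here $S_A$ indexes the item voters of $A$ who give $\alpha_j$ points to $p$, and $S_B$ indexes those of $B$ who give $\alpha_j$ points to $z$.

A regular profile has *positions* $x_A=\mathrm{val}(S_A)$ and $x_B=\mathrm{val}(S_B)$, both in $X$. The truthful profile is regular, with $x_A=x_B=0$.

Relative to (1), the item voters of a regular profile transfer $\delta\Lambda(x_A-x_B)$ points from $z$ to $p$. The term $\omega/2$, the clock voters, and any change by the trigger together affect a score difference by at most $\omega/2+C+2\alpha_1\omega<\Lambda$. Therefore, in a regular profile:

- **(R1)** If $|x_A-x_B|\le D$, the winner is $a$ or $b$.
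- **(R2)** If $|x_A-x_B|\ge D+2$, the winner is neither $a$ nor $b$.

Call the election *rigid* if every affordable round that starts at a regular profile with winner $a$ or $b$ ends at a regular profile.

**Lemma 4.** *If the election is rigid, then $p$ can be elected if and only if $\Phi$ is true. Moreover, every successful campaign has more than $T$ rounds.*

*Proof.* In the truthful profile $a$ and $b$ tie, so $a$ wins by (R1).

Suppose that $\Phi$ is true, and take the walk of Lemma 2(a). For $t=1,\dots,T$, side $B$ moves when $t$ is odd and side $A$ moves when $t$ is even. The moving side sets its position to $x_t$ and its lead to $\lambda_{\lceil t/2\rceil}$. After odd rounds $b$ is ahead of $a$, and after even rounds they tie. By (R1), the winners of rounds $t<T$ are alternately $b$ and $a$, as required.

In round $T$, which is a move of $A$, the trigger also exchanges $p$ and $z$ on her ballot. Now $x_A-x_B=D+1$, so
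$$\mathrm{sc}(p)-\mathrm{sc}(a)\le\omega/2-\alpha_1\omega+C<0.$$
Candidate $z$ and the dummies are below $a$ whatever the trigger does. Hence $a$ wins. In round $T+1$ the trigger restores her truthful ballot. Then $\mathrm{sc}(p)-\mathrm{sc}(a)\ge\omega/2-C>0$ and $\mathrm{sc}(b)=\mathrm{sc}(a)$, so $p$ wins.

Conversely, take a successful campaign, and let round $t+1$ be the first to elect a candidate outside $\{a,b\}$. By rigidity, all profiles up to and including the result of that round are regular. In rounds $1,\dots,t$ the sides alternate, starting with $B$. Let $x_0=0$, and let $x_s$ be the position of the moving side after round $s$. The two positions at that time are $x_{s-1}$ and $x_s$, so by (R2) we obtain a walk.

In regular profiles, side $B$ can affect $\mathrm{sc}(a)-\mathrm{sc}(b)$ only through its lead. Each of its moves takes this difference from nonnegative to negative, so each strictly increases its lead. Thus $B$ moves at most $N$ times, and $t\le2N=T$.

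No item voter changes her ballot in round $t+1$, since $a$ and $b$ are her two favorites. The positions therefore stay the same, and (R1) shows that they differ by more than $D$. So $t\ge1$ and step $t$ is long. By Lemma 2(b), $\Phi$ is true and $t=T$. ∎

**The choice of $Q$.** In both theorems below, each voter of price zero has weight $Q\cdot(\text{coarse weight})+(\text{remainder})$, where neither quantity depends on $Q$. The coarse weight is $u_i$ for an item voter and $0$ for the clock voters and the trigger.

Score differences in regular profiles are at most $E=\delta\Lambda(D+2+2^{\ell+1})$. Let $R$ be the sum of the absolute values of the remainders, and set $Q=E+2\alpha_1R+1$. All these numbers have polynomially many bits.

For a round starting at a regular profile, let $\kappa(c)$ be the change in the score of $c$ computed with coarse weights. These integers sum to zero. If $\kappa(c)>\kappa(c')$, then $c$ ends at least $Q-E-2\alpha_1R>0$ points above $c'$. Hence:

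- **(R3)** The new winner maximizes $\kappa$. In particular, if $\kappa\le0$ for the new winner, then $\kappa$ is identically zero.

**Theorem 3.** *Fix a scoring vector with $m\ge4$ and $\alpha_3>\alpha_m$. Weighted Patient-frugal-\$bribery is PSPACE-complete, even with prices in $\{0,\infty\}$ and budget $0$.*

*Proof.* Membership is Proposition 1. Give the anchors price $\infty$. We obtain (1) by the usual cyclic-shift gadget (compare [3]). Take all $m$ cyclic shifts of an order in which $c'$ immediately precedes $c$, each with weight $\tau$. In the shift that has $c'$ in position $j$, exchange $c'$ and $c$. Up to a common constant, this transfers $\delta\tau$ points from $c'$ to $c$. At most $m-1$ gadgets with rational weights give (1). At the end we scale all weights to integers, which changes no winner.

By Lemma 4, it remains to prove rigidity. Consider a round from a regular profile with winner $a$ or $b$. If it elects a candidate outside $\{a,b\}$, no item voter moves, so the profile stays regular.

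Suppose it elects $a$, so that only $A$ moves. All item voters of $A$ already gave $\alpha_1$ points to $a$. Hence $\kappa(a)\le0$, and $\kappa\equiv0$ by (R3). These voters have the same truthful candidate in each position $s<j$. Assume inductively that each of them still gives $\alpha_1,\dots,\alpha_{s-1}$ points to the candidates in the earlier positions. Then none can give the $s$th candidate more than $\alpha_s$, and $\kappa=0$ forces each to give exactly $\alpha_s$. The same argument from the bottom handles positions $m,\dots,j+2$.

Each of these voters therefore divides $\alpha_j$ and $\alpha_{j+1}$ between $z$ and $p$, and $\kappa(p)=0$ gives $u(S_A)=K$. So the new profile is regular. A round electing $b$ is symmetric. ∎

For veto we can dispense with prices, by choosing anchors who are never able to move.

**Theorem 4.** *For every fixed $m\ge4$, weighted Patient-frugal-bribery is PSPACE-complete for the veto rule with $m$ candidates.*

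*Proof.* Membership is Proposition 1. Here $j=m-1$ and $\delta=1$, and each item voter truthfully vetoes $z$ or $p$. Let $U=\sum_iu_i$, and list the candidates as $d_1,\dots,d_m$ with $d_1=a$ and $d_m=b$. The anchors are as follows.

- For $2\le s\le m$, side $A$ has an anchor who ranks $a$ first, $d_s$ last, and $b$ second unless $d_s=b$. Her coarse weight is $2U(s-1)$, plus $U$ if $d_s\notin\{z,p\}$.
- For $1\le s\le m-1$, side $B$ has an anchor who ranks $b$ first, $d_s$ last, and $a$ second unless $d_s=a$. Her coarse weight is $2U(m-s)$, plus $U$ if $s=1$.

The item voters put coarse veto weight $K+(U-K)=U$ on each of $z$ and $p$. Every candidate therefore receives the same coarse veto weight, $2U(m-1)+U$. So we can obtain (1) by giving the anchors of $A$ on $d_2,\dots,d_{m-1}$ suitable integer remainders, which do not depend on $Q$. The other anchors have remainder zero. All weights are positive since $Q>R$.

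To prove rigidity, consider a round from a regular profile with winner $a$ or $b$.

*The round elects $a$.* Only $A$ moves, and no member of $A$ with positive coarse weight vetoed $a$. Hence $\kappa(a)\le0$. By (R3), the coarse veto weight that $A$ puts on each candidate is unchanged. On $d_s$ this weight lies between $2U(s-1)$ and $2U(s-1)+U$.

We show for $s=m,m-1,\dots,2$ that the anchor of $A$ on $d_s$ stays there. Her coarse weight is at least $2U(s-1)$, which is too much for any $d_{s'}$ with $s'<s$. By induction, each $d_{s'}$ with $s'>s$ already carries its own anchor. This leaves room there for at most $U$, which is again too little.

With the anchors in place, the item voters of $A$ must put coarse weight $K$ on $z$, weight $U-K$ on $p$, and none elsewhere. So the new profile is regular.

*The round elects $b$.* The same argument applies to $B$, with the list of candidates reversed.

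*The round elects $c\notin\{a,b\}$.* Suppose the old winner is $a$, the other case being symmetric. Among the anchors and item voters, only the anchor who vetoes $a$ prefers $c$ to $a$. If she moved her veto, we would have $\kappa(a)>0\ge\kappa(c)$, contrary to (R3). So no anchor or item voter changes her veto, and the profile stays regular.

The election is rigid, and Lemma 4 completes the proof. ∎

**Corollary 1.** *In the settings of Theorems 3 and 4, there are, for infinitely many $n$, instances with $n$ voters in which $p$ can be elected but every successful campaign has $2^{\Omega(n)}$ rounds.*

*Proof.* Take any $k\ge 1$ and the corresponding $T=2N\ge2^k$. In place of the output of Lemma 2, use $D=2$ and $X=\{0,2,\dots,2T-2\}\cup\{2T+1\}$. This pair has properties (a) and (b) for a true formula. The set $X$ has a circuit of size $O(\log T)=O(k)$, so the election has $\Theta(k)$ voters. Now apply Lemma 4. ∎

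## 5 Conclusion and Future Work

For weighted veto, the fourth candidate separates five rounds from exponentially many, and NP-completeness from PSPACE-completeness. For Condorcet consistent rules with an odd number of unweighted voters, a single available bribe puts every Pareto optimal candidate within reach.

We have not settled the cases marked in Table 1, notably weighted plurality with four or more candidates and weighted Borda without prices. Our hardness proofs use exponentially large weights, whereas some subset sum reconfiguration problems stay hard with small numbers [4]. It would be interesting to know whether a common rule gives PSPACE-hardness with unweighted voters and unboundedly many candidates. Finally, our voters look only one round ahead and know the effect of each change. Farsighted voters, or voters with only partial information [5], may refuse some of the bribes used here.
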